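# In-Context Full Conformal Prediction Without Prompt Stability: Sharp Efficiency Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen in-context predictor can run full conformal prediction without refitting. The known efficiency guarantee for this procedure depends on two prompt-stability rates, and neither has been established for pretrained Transformers. We show that both can be dispensed with. Consider any bounded, order-invariant predictor with excess risk $r$, and regular symmetric noise with a positive density. The conformal set lies within $O(n^{-1/2}+\sqrt r)$ of the oracle interval in symmetric difference. With random tie-breaking, its expected length is within $O(n^{-1}+r)$ of the oracle length. Stability affects only the fluctuation of the length, whose worst-case order we determine. For bounded noise, the same bounds hold after we withhold a small block of examples from each prompt and add a rank guard that preserves exact coverage. This gives efficiency guarantees for pretrained softmax Transformers with no stability hypothesis. Their symmetric difference and expected excess length are minimax optimal over Hölder classes.

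## 1 Introduction

A pretrained Transformer can solve a new regression task from examples in its prompt (Garg et al., 2022). Full conformal prediction turns its outputs into sets with finite-sample coverage (Vovk et al., 2005). Pretraining, however, controls only prediction risk. Is small risk enough to make these sets short?

The closest work is Anonymous (2026), henceforth [A], whose procedure and statistical model we adopt. Theorem 2 of [A] bounds the length error and the symmetric difference from the oracle interval by, respectively,

$$O_p\big(\sqrt{n^{-1}+\rho}+r+\kappa\big)\quad\text{and}\quad O_p\big(\sqrt{n^{-1}+\rho}+\sqrt r+\kappa\big).\tag{1}$$

Here $r$ is the excess risk, $\rho$ is the average effect of resampling one context response, and $\kappa$ bounds the largest effect of changing the candidate response. Corollary 1 of [A], on the pretrained Transformer, has to assume rates for $\rho$ and $\kappa$.

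Stability also underlies the analyses of full conformal prediction by Lei et al. (2018), Liang & Barber (2025), and Amann (2025). Bian & Barber (2023) show that unrestricted algorithms can have very poor training-conditional coverage. Length guarantees for split conformal prediction (Le Bars & Humbert, 2025; Yao et al., 2025) avoid this difficulty because the calibration scores are conditionally independent.

Our analysis allows the scores to be strongly dependent and the cutoff to vary erratically with the candidate. We express the Lebesgue measure of the wrongly classified candidates through the probability of misclassifying the true response. Exchangeability turns this probability into a count over a single augmented sample, so cutoffs at different candidates need not be compared.

**Contributions.**

- For the leave-one-out procedure, we remove $\rho$ and $\kappa$ from the second bound in (1). In the first, we replace $\sqrt\rho+\kappa$ by $\min\{\sqrt r,\sqrt\rho,\omega\}$, where $\omega$ is a mean-square sensitivity. A matching lower bound shows that this is sharp.
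- We bound the expected excess length by $O(n^{-1}+r)$, with no $n^{-1/2}$ term.
- Positive noise densities require no stability condition. For bounded noise, the improvement of (1) requires only $\kappa\to0$, at any speed, and a guarded block procedure requires no condition.
- We obtain the rates of Corollary 1 of [A] without its stability assumptions, together with minimax-optimal expected length.

## 2 Full conformal prediction with withheld blocks

Put $N=n+1$, $k=\lceil(1-\alpha)N\rceil$, and $p=k/N$. Assume $\alpha N\ge1$, so that $k\le n$. The predictor $f$ is fixed, takes values in $[-M,M]$, and is invariant to the order of its context. Candidates range over a set $\mathcal Y$ that contains $y_N$ almost surely.

Partition $[N]$ into at least two blocks of size $\ell$. If $\ell$ does not divide $N$, first discard fewer than $\ell$ observations. For a candidate $z$, let $y_N^z=z$ and $y_i^z=y_i$ for $i\le n$. Let $D^z_{-i}$ consist of the pairs $(\mathbf x_j,y_j^z)$ outside the block of $i$, and define

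$$\widehat y_i^{\,z}=f(D^z_{-i},\mathbf x_i),\qquad S_i^z=|y_i^z-\widehat y_i^{\,z}|.$$

Write $\widehat q^{\,z}$ for the $k$th smallest of $S_1^z,\dots,S_n^z$. The procedure of [A] takes $\ell=1$ and returns

$$\widehat\Gamma=\{z\in\mathcal Y:S_N^z\le\widehat q^{\,z}\}.$$

**Rank guard.** Draw independent uniform marks $U_1,\dots,U_N$, and let $R_i^z$ be the lexicographic rank of $(S_i^z,U_i)$ within its block. With $\gamma=\sqrt{2\log N/\ell}$, assign the tier

$$\lambda_i^z=\begin{cases}-1,&R_i^z\le\ell(p-\gamma),\\ +1,&R_i^z-1\ge\ell(p+\gamma),\\ 0,&\text{otherwise}.\end{cases}$$

Define

$$\widehat\Gamma_\ell=\{z\in\mathcal Y:(\lambda_N^z,S_N^z,U_N)\text{ is among the }k\text{ lexicographically smallest of the }N\text{ triples}\}.$$

At most $k$ indices have tier $-1$, and at least $k$ have tier at most $0$. Hence tier $-1$ is always accepted and tier $+1$ is always rejected. The other scores in the test block do not depend on $z$, so the candidate cannot distort the comparison that decides its own tier.

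When $\ell=1$, all tiers vanish. Thus $\widehat\Gamma_1\subseteq\widehat\Gamma$ is the procedure of [A] with random tie-breaking.

**Finite-sample validity.** The blocks resemble the folds of cross-conformal prediction (Vovk, 2015). Here the candidate enters the prompts of all other blocks, which makes coverage exact.

**Theorem 1 (Finite-sample validity).** *If the $N$ observations are exchangeable, then $\mathbb P(y_N\in\widehat\Gamma_\ell)=k/N\ge1-\alpha$.*

The proof is the usual rank argument and appears in Appendix A.

## 3 Statistical efficiency without stability

**Statistical model and prediction risk.** A task is a random function $m:[0,1]^d\to[-M,M]$. The responses are $y_i=m(\mathbf x_i)+\varepsilon_i$, where the pairs $(\mathbf x_i,\varepsilon_i)$ are i.i.d. from $P_{\mathbf x}\otimes P_\varepsilon$ and independent of $m$. We drop the superscript $z$ when $z=y_N$, and set

$$\delta_i=\widehat y_i-m(\mathbf x_i),\qquad r=\mathbb E\delta_N^2.$$

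Thus $r$ is the excess risk at context length $N-\ell$.

**Oracle benchmark.** Let $q$ be the $(1-\alpha)$-quantile of $|\varepsilon|$, let $\mu=m(\mathbf x_N)$, and let $\Gamma^*=[\mu-q,\mu+q]$.

**Assumption 1 (Noise).** The noise is symmetric. The density $h$ of $|\varepsilon|$ is bounded by $\bar h$ and is $L$-Lipschitz on $[0,\infty)$. For some $0<\eta<q$, we have $h\ge c_\alpha>0$ on $(q-\eta,q+\eta)$. One of the following holds:

- **(P)** $h$ is positive everywhere, $\mathbb E\varepsilon^2<\infty$, and $\mathcal Y=\mathbb R$.
- **(B)** $|\varepsilon|\le1$ and $\mathcal Y=[-M-1,M+1]$.

Case (B) is the model of [A]. Case (P) includes Gaussian and Laplace noise.

### 3.1 Oracle approximation

Let $\phi(e)$ be the prediction at $\mathbf x_N$ when the noise in its first context response is set to $e$. With $\varepsilon,\varepsilon'$ fresh independent noises, define

$$\rho=\mathbb E|\phi(\varepsilon)-\phi(\varepsilon')|,\qquad \omega^2=\mathbb E(\operatorname{ess\,sup}\phi-\operatorname{ess\,inf}\phi)^2,$$

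where the essential extrema are taken under $P_\varepsilon$. Neither quantity is assumed to be small. Put

$$s=\min\{\sqrt r,\ \sqrt\rho,\ \omega,\ r^{1/4}\ell^{-1/2}\}.$$

Two further quantities are used under (B) with $\ell=1$. The first is

$$K=\sup_{z\in\mathcal Y}\max_{i\le n}|\widehat y_i^{\,z}-\widehat y_i|,$$

which [A] assumes to be $O_p(\kappa)$. By exchangeability, $\omega\le2(\mathbb EK^2)^{1/2}$. The second is the excess risk $\widetilde r$ when one context response is overwritten by an independent uniform draw from $\mathcal Y$.

Finally, for a prediction set $\Gamma$, define

$$W=\{z:\big||z-\mu|-q\big|<\eta\},\qquad \Gamma^\circ=(\Gamma\cap W)\cup(\Gamma^*\setminus W).$$

This auxiliary set follows $\Gamma$ in fixed neighborhoods of the oracle endpoints and follows the oracle elsewhere.

**Theorem 2 (Oracle approximation).** *Suppose Assumption 1 holds. Let $\Gamma$ be $\widehat\Gamma$ or $\widehat\Gamma_\ell$, and put $\tau=\mathbb P(y_N\in\Gamma)-k/N$. There are constants $C,C_0$, depending only on $\alpha$, $M$, and $P_\varepsilon$, such that*

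$$\mathbb E\big[\operatorname{Leb}(G\triangle\Gamma^*)^2\big]\le C(n^{-1}+r),\tag{2}$$

$$\mathbb E\,|\operatorname{Leb}(G)-2q|\le C(n^{-1/2}+r+s),\tag{3}$$

$$|\mathbb E\operatorname{Leb}(G)-2q|\le C(n^{-1}+r+\tau)\tag{4}$$

*in each of the following cases:*

*(a) $G=\Gamma$, under (P) with $\ell=1$;*

*(b) $G=\widehat\Gamma_\ell$, under (B) with $\ell\ge C_0\log N$;*

*(c) $G=\Gamma$, under (B) with $\ell=1$, after replacing $r$ by $\widetilde r$;*

*(d) $G=\Gamma^\circ$, with no further condition.*

*Moreover, under (B) with $\ell=1$,*

$$\mathbb P(\Gamma\ne\Gamma^\circ)\le C(n^{-1}+r)+\mathbb P(K>\eta/2).\tag{5}$$

The term $\tau$ is the overcoverage caused by ties. It vanishes for every $\widehat\Gamma_\ell$, and it vanishes for $\widehat\Gamma$ when the scores are almost surely distinct. Bound (4) is of second order because the first-order error in expected length is proportional to the error in marginal coverage, which conformal calibration controls. The proof is in Appendix B.

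The next corollary makes the comparison with (1) direct.

**Corollary 1.** *Under (B), let the predictor be pretrained independently of the inference task, with $r=O_p(r_n)$ and $r_n\to0$. If $\mathbb P(K>\eta/2)\to0$, then*

$$\operatorname{Leb}(\widehat\Gamma\triangle\Gamma^*)=O_p(n^{-1/2}+\sqrt{r_n}).$$

*If also $\rho=O_p(\rho_n)$, then*

$$|\operatorname{Leb}(\widehat\Gamma)-2q|=O_p\big(n^{-1/2}+r_n+\sqrt{r_n\wedge\rho_n}\big).$$

These hypotheses are weaker than those of Theorem 2 of [A], and the gain can be polynomial. For example, take $m=0$ and uniform covariates on $[0,1]$. Let $f$ return $n^{-1/4}$ times the response of the nearest neighbor. Then $r=O(n^{-1/2})$ and $\rho=O(n^{-1})$. At least half of the points are the nearest neighbor of another point, so $K\asymp n^{-1/4}$ with probability at least $1/2$. The length bound improves from $n^{-1/4}$ to $n^{-1/2}$.

### 3.2 Sharpness

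For lower bounds we use uniform covariates. The noise is either standard Gaussian or *cosine noise*, with density $\cos^2(\pi e/2)$ on $[-1,1]$.

**Proposition 1 (Sharpness).** *Let $m=0$ and $\ell=1$.*

*(a) For either noise law there is $c>0$ with the following property. For all large $n$, all $r_0\in[0,c]$, and all $\rho_0,\omega_0\ge0$, some order-invariant predictor with $r\le r_0$, $\rho\le\rho_0$, and $\omega\le\omega_0$ satisfies*

$$\mathbb E|\operatorname{Leb}(\widehat\Gamma)-2q|\ge c\big(n^{-1/2}+r_0+\min\{\sqrt{r_0},\sqrt{\rho_0},\omega_0\}\big).$$

*(b) For cosine noise and $M=3$, some order-invariant predictor has $r=\rho=\omega=0$ and $\operatorname{Leb}(\widehat\Gamma\setminus\Gamma^*)\ge2$ almost surely.*

Part (a) shows that (3) gives the exact worst-case order for the leave-one-out procedure. Part (b) explains why bounded noise needs separate treatment: ordinary risk says nothing about prompts that contain an impossible response. Both parts are proved in Appendix D.

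## 4 Nonparametric guarantees for pretrained Transformers

Kim et al. (2024) and Ching et al. (2026) establish minimax prediction rates for in-context regression, and [A] does so for softmax attention. Theorem 2 converts such risk bounds into guarantees for prediction sets.

### 4.1 Model and pretraining

Assume (B). Let the task distribution be supported on the Hölder ball $\mathcal H^\beta([0,1]^d,M)$, and let the covariate density be bounded above and away from zero. Write $a_n=n^{-2\beta/(2\beta+d)}$.

Let $\mathcal F_n$ be the class in Theorem 4 of [A]. It consists of clipped, order-invariant, single-head softmax Transformers of fixed width. Their depth and sparsity are $O(\log n)$, and their weights are $O(n^2)$. Pretraining selects any measurable minimizer of empirical squared error over $T\ge a_n^{-1}\log^4(en)$ independent tasks.

### 4.2 Conformal efficiency and minimax optimality

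**Theorem 3 (Efficiency of pretrained Transformers).** *The following hold for all large $n$. Expectations include pretraining, and constants depend only on $\alpha,\beta,d,M,P_\varepsilon$, and the design bounds.*

*(a) Let $\ell=\lceil n\sqrt{a_n}\rceil$, and pretrain over $\mathcal F_{N-\ell}$ at context length $N-\ell$. Then*

$$\mathbb E\big[\operatorname{Leb}(\widehat\Gamma_\ell\triangle\Gamma^*)^2\big]\le Ca_n,\qquad|\mathbb E\operatorname{Leb}(\widehat\Gamma_\ell)-2q|\le Ca_n,\tag{6}$$

$$\mathbb E|\operatorname{Leb}(\widehat\Gamma_\ell)-2q|\le C(n^{-1/2}+a_n).\tag{7}$$

*(b) Let $\ell=1$, and pretrain over $\mathcal F_n$ after overwriting one context response in each task by an independent uniform draw from $\mathcal Y$. Then (6) holds.*

Part (a) uses ordinary pretraining and keeps a fraction $1-o(1)$ of the sample in every prompt. Split conformal prediction at that context length has only $O(\ell)$ calibration points. Even with a perfect predictor, its length then fluctuates at order $\ell^{-1/2}\gg n^{-1/2}$.

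Part (b) keeps leave-one-out inference and changes one label per pretraining task. We make no claim for bounded noise when both stages are unchanged and $K$ is uncontrolled. By Proposition 1(b), a risk bound alone cannot settle that case.

**Theorem 4 (Minimax lower bound).** *Take uniform covariates and cosine noise. There is $c>0$ such that, for every large $n$, some task distribution on $\mathcal H^\beta([0,1]^d,M)$ has the following property. Every prediction set $G$, even one built with knowledge of that distribution, satisfies $\mathbb E[\operatorname{Leb}(G\triangle\Gamma^*)^2]\ge ca_n$. If $\mathbb P(y_N\in G)\ge1-\alpha$, then also $\mathbb E\operatorname{Leb}(G)-2q\ge ca_n$.*

Both rates in (6) are therefore optimal. When $\beta>d/2$, the expected excess length is polynomially smaller than $n^{-1/2}$. The proofs are in Appendices C and D.

## References

- N. Amann. Conditional validity and a fast approximation formula of full conformal prediction sets. arXiv:2508.05272, 2025.
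- [A] Anonymous. In-context full conformal prediction: Validity and efficiency. Submission to ICLR 2027, 2026.
- M. Bian and R. F. Barber. Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*, 2023.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.
- M. Ching, I. Popescu, N. Smith, T. Ma, W. G. Underwood, and R. J. Samworth. Efficient and minimax optimal in-context nonparametric regression with transformers. *ICML*, 2026.
- S. Garg, D. Tsipras, P. Liang, and G. Valiant. What can transformers learn in-context? *NeurIPS*, 2022.
- J. Kim, T. Nakamaki, and T. Suzuki. Transformers are minimax optimal nonparametric in-context learners. *NeurIPS*, 2024.
- B. Le Bars and P. Humbert. On volume minimization in conformal regression. arXiv:2502.09985, 2025.
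- J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman. Distribution-free predictive inference for regression. *JASA*, 2018.
- R. Liang and R. F. Barber. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. *Annals of Statistics*, 2025.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
- I. Ohn. Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909, 2026.
- W. Polonik. Measuring mass concentrations and estimating density contour clusters: An excess mass approach. *Annals of Statistics*, 1995.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- V. Vovk. Cross-conformal predictors. *Annals of Mathematics and Artificial Intelligence*, 2015.
- V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
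- Y. Yao, L. He, and M. Gastpar. Non-asymptotic analysis of efficiency in conformalized regression. arXiv:2510.07093, 2025.

## A Finite-sample validity

*Proof of Theorem 1.* Relabel the observations and marks by a permutation that maps blocks to blocks. At $z=y_N$, order invariance implies that the scores, ranks, and tiers are relabeled in the same way. These permutations preserve the joint law and act transitively on $[N]$. Every integrable array $(\Phi_i)$ that transforms in this way therefore satisfies

$$\mathbb E\Phi_N=\mathbb E\frac1N\sum_{i=1}^N\Phi_i.\tag{8}$$

Take $\Phi_i$ to be the indicator that the $i$th triple is among the $k$ smallest. Almost surely, these indicators sum to $k$. ∎

## B Proofs for conformal-set efficiency

Write $r_+=N^{-1}+r$. Each $\delta_i$ is independent of $\varepsilon_i$ and has second moment $r$. Also $S_i=|\varepsilon_i-\delta_i|$, so $|S_i-|\varepsilon_i||\le|\delta_i|$.

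Let $H$ be the distribution function of $|\varepsilon|$. Let $\xi$ be its uniform distance from the empirical distribution function of $|\varepsilon_1|,\dots,|\varepsilon_N|$. The DKW inequality (Massart, 1990) states that $\mathbb P(\xi>t)\le2e^{-2Nt^2}$. In particular, $\mathbb E\xi^2\le1/N$.

For $v\ge0$, put $g_v(u)=\mathbb P(|\varepsilon-u|\le v)$. Since $g_v'(u)=\{h(|u+v|)-h(|u-v|)\}/2$, we have the second-order estimate used by Lei et al. (2018) and [A]:

$$|g_v(u)-H(v)|\le Lu^2/2.\tag{9}$$

The density of $\varepsilon$ is at most $\bar h/2$, so

$$\mathbb E\big|\mathbf 1\{|\varepsilon-u|\le v\}-\mathbf 1\{|\varepsilon-u'|\le v\}\big|\le\bar h|u-u'|.\tag{10}$$

Let $\widetilde\Gamma_\ell$ be defined like $\widehat\Gamma_\ell$ with all tiers set to zero. Call $\widehat\Gamma$ and $\widetilde\Gamma_\ell$ *unguarded*. An unguarded set accepts $z$ when $S_N^z<\widehat q^{\,z}$ and rejects it when $S_N^z>\widehat q^{\,z}$. At the true candidate, $S_{(k)}\le\widehat q\le S_{(k+1)}$, where the order statistics are taken over all $N$ scores.

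### B.1 The cutoff and the weighted error

**Lemma 1.** *Let $\Delta=\max\{S_{(k+1)}-q,\ q-S_{(k)}\}$. Then $\mathbb E(\Delta\wedge\eta)^2\le Cr_+$.*

*Proof.* For $t>0$, let $V_t$ be the fraction of indices for which

$$\{|\varepsilon_i|\le q+t,\ S_i>q+2t\}\quad\text{or}\quad\{|\varepsilon_i|>q-t,\ S_i\le q-2t\}$$

holds. Given $\delta_i$, each event confines $|\varepsilon_i|$ to an interval of length $(|\delta_i|-t)_+$. Hence $\mathbb E\int_0^\infty V_t\,dt\le\bar hr$.

Put $t_0=(\Delta\wedge\eta)/2$, and let $0<t<t_0$. If $S_{(k+1)}>q+2t$, then $H(q+t)-\xi\le p+V_t$. Otherwise $S_{(k)}<q-2t$, and then $p\le H(q-t)+\xi+V_t$. In both cases,

$$c_\alpha t\le\xi+N^{-1}+V_t.$$

Integrate over $(0,t_0)$, and use $at_0\le c_\alpha t_0^2/4+a^2/c_\alpha$ with $a=\xi+N^{-1}$. This gives

$$\frac{c_\alpha t_0^2}{4}\le\frac{(\xi+N^{-1})^2}{c_\alpha}+\int_0^\infty V_t\,dt.$$

Taking expectations proves the lemma. ∎

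**Lemma 2.** *Let $w(e)=\big||e|-q\big|\wedge\eta$. For unguarded $\Gamma$,*

$$\mathbb E\big[w(\varepsilon_N)\mathbf 1\{y_N\in\Gamma\triangle\Gamma^*\}\big]\le Cr_+.\tag{11}$$

*Proof.* Put $u_i=||\varepsilon_i|-q|$. Since $|\widehat q-q|\le\Delta$, the event in (11) implies $u_N\le\Delta+|\delta_N|$. It therefore implies $u_N\le2|\delta_N|$ or $u_N\le2\Delta$.

By independence, $\mathbb E[u_N\mathbf 1\{u_N\le2|\delta_N|\}]\le8\bar hr$. For the second event, the fraction of indices with $u_i\le2\Delta$ is at most $1\wedge(4\bar h\Delta+2\xi)$. By (8),

$$\mathbb E[w(\varepsilon_N)\mathbf 1\{u_N\le2\Delta\}]\le\mathbb E\big[(2\Delta\wedge\eta)\{1\wedge(4\bar h\Delta+2\xi)\}\big]\le C\,\mathbb E[(\Delta\wedge\eta)^2+\xi^2].$$

Apply Lemma 1. ∎

### B.2 Concentration of dependent scores

For $v\ge0$, define

$$\zeta(e,u)=\mathbf 1\{|e-u|\le v\}-g_v(u),\qquad Z(v)=\frac1N\sum_i\zeta(\varepsilon_i,\delta_i).$$

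In the next lemma, the $\sqrt\rho$ bound is essentially Lemma 3 of [A], a replacement argument in the style of Bousquet & Elisseeff (2002). The block bound uses the orthogonality familiar from cross-fitting (Chernozhukov et al., 2018).

**Lemma 3.** *For every $v\ge0$, $\|Z(v)\|_2\le\sigma:=C(N^{-1/2}+s)$.*

*Proof.* We treat each entry of the minimum defining $s$.

*The risk bound.* Let $\nu$ be the fraction of indices with $||\varepsilon_i|-v|\le|\delta_i|$. By (10),

$$|Z(v)|\le\xi+\nu+\frac{\bar h}{N}\sum_i|\delta_i|.$$

Let $V'_t$ be the fraction with $t<||\varepsilon_i|-v|\le|\delta_i|$. As before, $\mathbb E\int_0^\infty V'_t\,dt\le\bar hr$. For all $t>0$ we have $\nu\le2\bar ht+2\xi+V'_t$. Thus

$$\frac{(\nu-2\xi)_+^2}{4\bar h}=\int_0^\infty(\nu-2\xi-2\bar ht)_+\,dt\le\int_0^\infty V'_t\,dt.$$

It follows that $\|Z(v)\|_2\le3N^{-1/2}+3\bar h\sqrt r$.

*The sensitivity bounds.* Fix $i\ne j$. Condition on $m$, all covariates, and all noises other than $\varepsilon_i,\varepsilon_j$. Then $\delta_i=\phi_i(\varepsilon_j)$ and $\delta_j=\phi_j(\varepsilon_i)$ for fixed functions $\phi_i,\phi_j$. These functions are constant if $i$ and $j$ share a block. With independent copies $\varepsilon_i',\varepsilon_j'$, put

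$$X_i=\zeta(\varepsilon_i,\phi_i(\varepsilon_j))-\zeta(\varepsilon_i,\phi_i(\varepsilon_j')),$$

and define $X_j$ symmetrically. On expanding $X_iX_j$, each term containing a copy has mean zero, by integration over $\varepsilon_i$ or $\varepsilon_j$. Hence

$$\mathbb E[\zeta(\varepsilon_i,\delta_i)\zeta(\varepsilon_j,\delta_j)]=\mathbb E[X_iX_j].$$

By (10) and $|X_j|\le2$, this is at most $4\bar h\rho$.

For a second bound, let $J_i$ be the closed interval between the essential extrema of $\phi_i$. Almost surely,

$$|X_i|\le\mathbf 1\{\varepsilon_i\in(J_i-v)\cup(J_i+v)\}+\bar h|J_i|.$$

Under our conditioning, the right side depends only on $\varepsilon_i$ and has mean at most $2\bar h|J_i|$. The corresponding bound for $X_j$ depends only on $\varepsilon_j$. Therefore

$$\mathbb E|X_iX_j|\le4\bar h^2\,\mathbb E[|J_i||J_j|]\le4\bar h^2\omega^2.$$

Summing over pairs gives $\mathbb EZ(v)^2\le N^{-1}+C(\rho\wedge\omega^2)$.

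*The block bound.* Put $Y_i=\zeta(\varepsilon_i,\delta_i)-\zeta(\varepsilon_i,0)$. This variable is centered given everything except $\varepsilon_i$, and (10) gives $\mathbb EY_i^2\le\bar h\sqrt r$. If $j\ne i$ lies in the same block, then $Y_j$ does not involve $\varepsilon_i$, so $\mathbb EY_iY_j=0$. Each block average thus has $L^2$ norm at most $(\bar h\sqrt r/\ell)^{1/2}$. The triangle inequality across blocks yields

$$\|Z(v)\|_2\le N^{-1/2}+(\bar h\sqrt r/\ell)^{1/2}.\qquad∎$$

**Lemma 4.** *Let $I=[\widehat y_N-q,\widehat y_N+q]$. For unguarded $\Gamma$,*

$$\mathbb P(y_N\in\Gamma\triangle I)\le C(N^{-1/2}+r+s).\tag{12}$$

*Proof.* Let $F$ be the empirical distribution function of the scores, and put $\widehat r=N^{-1}\sum_i\delta_i^2$. By (9),

$$|F(v)-H(v)|\le|Z(v)|+L\widehat r/2.\tag{13}$$

Let $\mathcal A$ be the set of accepted indices. For $\widehat\Gamma$ it is $\{i:S_i\le S_{(k)}\}$, and for $\widetilde\Gamma_\ell$ it consists of the $k$ smallest pairs $(S_i,U_i)$. The sets $\mathcal A$ and $\{i:S_i\le q\}$ are nested. Thus (8) gives the identity

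$$\mathbb P(y_N\in\Gamma\triangle I)=\mathbb E\big||\mathcal A|/N-F(q)\big|.$$

We have $p\le|\mathcal A|/N\le F(S_{(k)})$ and $\mathbb E|F(q)-p|\le\sigma+Lr/2+1/N$. It remains to bound the contribution of ties, $F(S_{(k)})-p$.

For each integer $j\ge0$ with $p+2^{j+1}\sigma<1$, choose $v_j$ with $H(v_j)=p+2^{j+1}\sigma$. Set

$$Y=L\widehat r/2+\sum_j(|Z(v_j)|-2^j\sigma)_+.$$

Since $(x-a)_+\le x^2/(4a)$, Lemma 3 gives $\mathbb EY\le(Lr+\sigma)/2$.

Take the least $j\ge0$ with $2^j\sigma\ge Y$, so that $2^j\sigma\le\sigma+2Y$. If $v_j$ is defined, (13) gives $p\le F(v_j)\le p+2^{j+2}\sigma$, and in particular $S_{(k)}\le v_j$. Otherwise $1-p\le2^{j+1}\sigma$. In either case,

$$F(S_{(k)})-p\le2^{j+2}\sigma\le4\sigma+8Y.$$

Taking expectations completes the proof. ∎

### B.3 Effect of the guard

**Lemma 5.** *For every $\ell$, $\mathbb P(y_N\in\widehat\Gamma_\ell\triangle\widetilde\Gamma_\ell)\le Cr_+$. If $\ell\ge C_0\log N$, then also $\mathbb P(\widehat\Gamma_\ell\ne\widehat\Gamma_\ell^\circ)\le Cr_+$.*

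*Proof.* For a block $B$, let $F_B$ be the empirical distribution function of its scores, and put $e_B=\|F_B-H\|_\infty$. Given $m$ and the data outside $B$, these scores are i.i.d. By (9), their conditional distribution function is uniformly within $Lr_B/2$ of $H$, where $r_B$ is the conditional mean of $\delta_i^2$. Since $\mathbb Er_B=r$, the conditional DKW inequality gives

$$\mathbb E(e_B-\gamma/2)_+\le Lr/2+2e^{-\ell\gamma^2/2}=Lr/2+2/N.\tag{14}$$

Let $k_B$ be the number of indices in $B$ accepted by the unguarded rule. Then $F_B(S_{(k)}-)\le k_B/\ell\le F_B(S_{(k)})$. Continuity of $H$ gives $|k_B/\ell-H(S_{(k)})|\le e_B$. The block average of $k_B/\ell$ is $p$. Writing $\bar e$ for the block average of $e_B$, we obtain

$$|k_B/\ell-p|\le e_B+\bar e.$$

Call an index a conflict if it has tier $-1$ and the unguarded rule rejects it, or tier $+1$ and that rule accepts it. The number of conflicts in $B$ is at most

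$$(|k_B-\ell p|-\ell\gamma)_+\le\ell(e_B-\gamma/2)_++\ell(\bar e-\gamma/2)_+.$$

By convexity and (14), the expected total number of conflicts is at most $CNr_+$.

Within tier $0$, both rules accept initial segments of the same ordering. Both accept $k$ indices in all, so the lengths of these segments differ by at most the number of conflicts. The rules therefore disagree on at most twice that number of indices. The first claim follows from (8).

For the second claim, choose $C_0$ so that $\gamma+2/\ell\le c_\alpha\eta/4$, and let $B$ be the test block. By (14) and Markov's inequality, the event $\{e_B\le c_\alpha\eta/4,\ |\delta_N|<\eta/2\}$ has probability at least $1-Cr_+$. Work on this event, and recall that the other scores in $B$ do not depend on $z$.

If $|z-\mu|\ge q+\eta$, then $S_N^z>q+\eta/2$, and

$$R_N^z-1\ge\ell F_B(q+\eta/2)-1\ge\ell(p+\gamma).$$

Hence $z$ is rejected. If $|z-\mu|\le q-\eta$, then $S_N^z<q-\eta/2$, and

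$$R_N^z\le1+\ell F_B(q-\eta/2)\le\ell(p-\gamma).$$

Hence $z$ is accepted. Thus $\widehat\Gamma_\ell$ agrees with $\Gamma^*$ outside $W$. ∎

By the first claim, (11) and (12) also hold for $\widehat\Gamma_\ell$.

### B.4 Proof of the oracle-approximation theorem

We use three elementary facts. Let $G$ be a random set such that $(G,\mu)$ is independent of $\varepsilon_N$. First, for $\psi\ge0$,

$$\mathbb E[\psi(\varepsilon_N)\mathbf 1\{y_N\in G\}]=\frac12\,\mathbb E\int_G\psi(z-\mu)\,h(|z-\mu|)\,dz.\tag{15}$$

Second, applying (15) to $G$ and to $\Gamma^*$ gives, when $\mathbb E\operatorname{Leb}(G)<\infty$,

$$\mathbb E\operatorname{Leb}(G)-2q=\frac{2\{\mathbb P(y_N\in G)-(1-\alpha)\}}{h(q)}+\mathbb E\int(\mathbf 1_G-\mathbf 1_{\Gamma^*})(z)\Big\{1-\frac{h(|z-\mu|)}{h(q)}\Big\}dz.\tag{16}$$

This is an excess-mass decomposition (Polonik, 1995); Ohn (2026) uses one for conformal highest-density sets.

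Third, $\operatorname{Leb}\{w\le t\}=4t$ for $0\le t<\eta$. Every measurable set $A$ therefore satisfies

$$\int_Aw(z-\mu)\,dz\ge\int_0^\eta(\operatorname{Leb}(A)-4t)_+\,dt\ge\frac{(\operatorname{Leb}(A)\wedge4\eta)^2}{8}.\tag{17}$$

*Proof of Theorem 2.* We first prove case (d), and then control the candidates outside $W$.

**Case (d).** The set $\Gamma^\circ\triangle\Gamma^*=(\Gamma\triangle\Gamma^*)\cap W$ has measure at most $4\eta$. Since $h(|z-\mu|)\ge c_\alpha$ on $W$, equations (11) and (15) give

$$\mathbb E\int_{\Gamma^\circ\triangle\Gamma^*}w(z-\mu)\,dz\le Cr_+.\tag{18}$$

Together with (17), this proves (2).

Next, $\operatorname{Leb}(I)=2q$, so

$$|\operatorname{Leb}(\Gamma^\circ)-2q|\le\operatorname{Leb}((\Gamma\triangle I)\cap W)+\operatorname{Leb}((\Gamma^*\triangle I)\setminus W).$$

By (15), the first term has mean at most $(2/c_\alpha)\mathbb P(y_N\in\Gamma\triangle I)$. The second is at most $2|\delta_N|\mathbf 1\{|\delta_N|\ge\eta\}\le2\delta_N^2/\eta$. Now (12) proves (3).

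Finally, apply (16) to $\Gamma^\circ$. The Lipschitz property of $h$ and (18) bound the integral term by $Cr_+$ in absolute value. Since $w(z-\mu)=\eta$ outside $W$, equation (11) gives $\mathbb P(y_N\in\Gamma\triangle\Gamma^\circ)\le Cr_+$. The coverage of $\Gamma^\circ$ is thus within $Cr_++\tau$ of $1-\alpha$. This proves (4).

For the remaining cases, put

$$\Lambda=\operatorname{Leb}(\Gamma\triangle\Gamma^\circ)=\operatorname{Leb}((\Gamma\triangle\Gamma^*)\setminus W).$$

It suffices to show $\mathbb E(\Lambda+\Lambda^2)\le Cr_+$, with $\widetilde r$ in place of $r$ in case (c).

**Case (a).** Let $V$ be the $k$th smallest of $|\varepsilon_1|,\dots,|\varepsilon_n|$. Since $f$ and $m$ are bounded by $M$, we have $\widehat q^{\,z}\le V+2M$ for every $z$. Every accepted candidate therefore satisfies $|z-\mu|\le V+4M$.

Put $R=q+\eta+4M$, and let $\Lambda_1$ be the contribution to $\Lambda$ from $|z-\mu|\le R$. Then

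$$\Lambda\le\Lambda_1+2(V-q-\eta)_+.$$

We have $\Lambda_1\le2R$. Also $\min_{[0,R]}h>0$, so (11) and (15) give $\mathbb E\Lambda_1\le Cr_+$.

At least $N-k=\lfloor\alpha N\rfloor\ge\alpha N/2$ of the first $n$ noises have magnitude at least $V$. Hence $V^2\le2(\alpha N)^{-1}\sum_{i\le n}\varepsilon_i^2$. If $V>q+\eta$, then for each $i$ fewer than $k$ of the other $n-1$ magnitudes are at most $q+\eta$. The latter event is independent of $\varepsilon_i$. Thus

$$\mathbb E[V^2\mathbf 1\{V>q+\eta\}]\le\frac{2\,\mathbb E\varepsilon^2}{\alpha}\,\mathbb P\{\operatorname{Bin}(n-1,H(q+\eta))<k\}\le\frac CN.$$

The last step uses Chebyshev's inequality and $H(q+\eta)\ge1-\alpha+c_\alpha\eta$. This bounds the first two moments of $(V-q-\eta)_+$ by $C/N$.

**Case (b).** Here $\Lambda\le2M+2$, and $\mathbb P(\Lambda>0)\le Cr_+$ by Lemma 5.

**Case (c).** Given the other variables, the density of a context response is at most $(M+1)\bar h$ times the uniform density on $\mathcal Y$. Hence $r\le C\widetilde r$.

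Draw $z$ uniformly from $\mathcal Y$, independently of everything else, and set

$$\theta=N^{-1}\#\{i\le n:|\widehat y_i^{\,z}-m(\mathbf x_i)|>\eta/4\}.$$

Each of these prompts has exactly one overwritten response, so $\mathbb E\theta\le16\widetilde r/\eta^2$. By Markov's inequality, with probability at least $1-C(N^{-1}+\widetilde r)$,

$$\theta+\xi+2/N<c_\alpha\eta/4\qquad\text{and}\qquad|\delta_N|<\eta/2.$$

On this event, at least $N\{H(q+\eta/4)-\xi-\theta\}-1>k$ calibration scores are at most $q+\eta/2$. At most $N\{H(q-\eta/4)+\xi+\theta\}<k$ are at most $q-\eta/2$. Therefore $|\widehat q^{\,z}-q|\le\eta/2$, which implies $z\notin\Gamma\triangle\Gamma^\circ$. Consequently,

$$\mathbb E\Lambda=(2M+2)\,\mathbb P(z\in\Gamma\triangle\Gamma^\circ)\le C(N^{-1}+\widetilde r).$$

The second moment follows from $\Lambda\le2M+2$.

**Bound (5).** Order statistics are 1-Lipschitz in the maximum norm, so $\sup_z|\widehat q^{\,z}-q|\le\Delta+K$. Hence $\Gamma=\Gamma^\circ$ whenever $\Delta+|\delta_N|+K<\eta$. Lemma 1 and Markov's inequality give $\mathbb P(\Delta+|\delta_N|\ge\eta/2)\le Cr_+$. ∎

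*Proof of Corollary 1.* Condition on the predictor. Case (d) and Markov's inequality give both $O_p$ bounds for $\widehat\Gamma^\circ$. By (5),

$$\mathbb P(\widehat\Gamma\ne\widehat\Gamma^\circ)\le\mathbb E[1\wedge Cr_+]+\mathbb P(K>\eta/2)\to0.\qquad∎$$

## C Statistical learning proofs

Put $E_{n,T}=\log^4(en)+\log(en)\log(eT)$. Our condition on $T$ implies $E_{n,T}/T\le Ca_n$. We use the following results from [A], under the model of Section 4.1. The probability statements hold for every $u\ge1$.

1. *Theorem 4.* With probability at least $1-Ce^{-u}$, the empirical risk minimizer over $\mathcal F_n$ has $r\le C\{a_n+(E_{n,T}+u)/T\}$.
2. *Equation (42).* Let $\mathcal N$ be the $T^{-1}$-covering number of $\mathcal F_n$, in supremum norm over prompts with responses in $\mathcal Y$. Then $\log\mathcal N\le CE_{n,T}$.
3. *Lemma 7.* Consider $T$ i.i.d. prompt–target pairs with targets bounded by $M+1$. Let $R$ be the squared-error risk and $R_0$ the Bayes risk. For fixed $f^\star\in\mathcal F_n$, with probability at least $1-Ce^{-u}$, the empirical risk minimizer satisfies
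$$R(\widehat f)-R_0\le3\{R(f^\star)-R_0\}+C(\log\mathcal N+u)/T.$$
The proof uses no other property of the joint law.
4. *Equation (40) and the proof of Proposition 3.* Some $f_n\in\mathcal F_n$ has excess risk at most $Ca_n$. Outside a covariate event of probability $O(1/n)$, changing a given context response within $\mathcal Y$ changes its output by at most $Ca_n$.

*Proof of Theorem 3.* For (a), we have $\sqrt n\le\ell=o(n)$. Theorem 2(b) therefore applies conditionally on pretraining, with $\tau=0$. The context length is $(1-o(1))n$, so integrating result 1 gives $\mathbb Er\le Ca_n$. Jensen's inequality gives

$$\mathbb Es\le(\mathbb Er)^{1/4}\ell^{-1/2}\le Cn^{-1/2}.$$

Averaging (2)–(4) over pretraining proves (6) and (7).

For (b), result 4 gives $\widetilde r(f_n)\le C(a_n+a_n^2+n^{-1})\le Ca_n$. Under the modified pretraining law, $R(f)=\mathbb E\varepsilon^2+\widetilde r(f)$ and $R_0\ge\mathbb E\varepsilon^2$. Results 2 and 3 then yield

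$$\widetilde r(\widehat f)\le3\widetilde r(f_n)+C(E_{n,T}+u)/T$$

with probability at least $1-Ce^{-u}$. Thus $\mathbb E\widetilde r(\widehat f)\le Ca_n$, and Theorem 2(c) proves (6). ∎

## D Lower bounds

For both noise laws, $h$ is nonincreasing and $h'(q)<0$. The integrand in (16) is therefore at least $c\,w(z-\mu)\mathbf 1_{G\triangle\Gamma^*}(z)$. By (17), every prediction set with coverage at least $1-\alpha$ satisfies

$$\mathbb E\operatorname{Leb}(G)-2q\ge c\,\mathbb E\big[(\operatorname{Leb}(G\triangle\Gamma^*)\wedge4\eta)^2\big].\tag{19}$$

*Proof of Proposition 1(a).* It suffices to attain each of the three terms with a separate predictor.

*The sampling term.* For $f=0$, the length is twice the $k$th smallest of $|\varepsilon_1|,\dots,|\varepsilon_n|$. The central limit theorem for sample quantiles gives the lower bound $cn^{-1/2}$.

*The risk term.* Take the constant predictor $f=b$ with $b=\sqrt{r_0}\le q\wedge(M/2)$. Then $\rho=\omega=0$. The conformal set is an interval centered at $b$, so its symmetric difference from $[-q,q]$ is at least $2b$. Equation (19) gives the lower bound $cr_0$.

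*The sensitivity term.* We use a parity construction, related to the modular-sum examples of Bian & Barber (2023). Let $0<b<\min\{q/3,\eta,M\}$. Call a covariate *active* if its first coordinate is at most $1/2$. Let $\chi=-1$ on $[-q-2b,-q+2b]$ and $\chi=1$ elsewhere. Define

$$f(D,\mathbf x)=b\,\mathbf 1\{\mathbf x\text{ active}\}\prod_{(\mathbf x_j,y_j)\in D:\ \mathbf x_j\text{ active}}\chi(y_j).$$

Then $r\le b^2$ and $\omega\le2b$. Since $\mathbb P(\chi(\varepsilon)=-1)\le2\bar hb$, we also have $\rho\le8\bar hb^2$. Choose $b$ to be a small constant multiple of $\min\{\sqrt{r_0},\sqrt{\rho_0},\omega_0\}$. We may assume $b\ge C_1n^{-1/2}$ for a large constant $C_1$, since otherwise the sampling term suffices.

For $i\le n$, set

$$S_i^\pm=\big|\varepsilon_i\mp b\chi(\varepsilon_i)\mathbf 1\{\mathbf x_i\text{ active}\}\big|.$$

Each of these two sequences is i.i.d. If $\mathbf x_N$ is inactive, no calibration score depends on $z$, and $\widehat\Gamma=[-\widehat q,\widehat q]$. The calibration scores are then $(S_i^+)$ or $(S_i^-)$, according to the sign of the product of $\chi(\varepsilon_j)$ over all active $j\le n$.

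For an active point with $||\varepsilon_i|-q|\le2b$, we have $S_i^\pm=|\varepsilon_i|\mp b$. Outside this band, a shift of size $b$ cannot cross a threshold in $[q-b,q+b]$. Hence

$$\mathbb P(S_i^\pm\le v)=\tfrac12H(v)+\tfrac12H(v\pm b)\qquad\text{for }|v-q|\le b.$$

With $t=c_\alpha/(4\bar h)\le1/4$, this gives

$$\mathbb P(S_i^+\le q-tb)\ge1-\alpha+c_\alpha b/4,\qquad\mathbb P(S_i^-\le q+tb)\le1-\alpha-c_\alpha b/4.$$

By Hoeffding's inequality, with probability at least $1/2$ we have both $S^+_{(k)}\le q-tb$ and $S^-_{(k)}>q+tb$. This event is independent of $\mathbf x_N$. Thus $|\operatorname{Leb}(\widehat\Gamma)-2q|\ge2tb$ with probability at least $1/4$. ∎

*Proof of Proposition 1(b).* Let $f=3$ if some context response exceeds $1$ in absolute value, and let $f=0$ otherwise. Then $r=\rho=\omega=0$. For $1<|z|<2$, the test score is $|z|$, while every calibration score is $|\varepsilon_i-3|\ge2$. All these candidates are accepted, and none lies in $\Gamma^*$. ∎

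*Proof of Theorem 4.* We use the standard hypercube prior (Tsybakov, 2009, Chapter 2). Divide $[0,1]^d$ into cubes of side $1/J$, where $J=\lceil n^{1/(2\beta+d)}\rceil$, with centers $\mathbf t_j$. Fix a smooth function $\psi$ with values in $[0,1]$, compactly supported in $(-1/2,1/2)^d$ and equal to $1$ on $[-1/4,1/4]^d$. With independent uniform signs $\sigma_j$, put

$$m(\mathbf x)=u\sum_j\sigma_j\psi(J(\mathbf x-\mathbf t_j)),\qquad u=c_1J^{-\beta}.$$

For small $c_1$, all these functions lie in the Hölder ball, and $u\le\eta$.

With probability $2^{-d}$, the test covariate lies in the central half-side cube of some cell $j$, where $m(\mathbf x_N)=u\sigma_j$. Condition on such a covariate and on all signs other than $\sigma_j$.

The square root of the cosine density is Lipschitz and compactly supported. The squared Hellinger distance between the two laws of the $n$ observations is therefore at most $CnJ^{-d}u^2\le Cc_1^2$. For small $c_1$, their total variation distance is at most $1/2$. Every test of $\sigma_j$ then errs with probability at least $1/4$. Independent pretraining data and auxiliary randomness do not change this bound.

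The two possible oracle intervals have symmetric difference $4u$. Consider the test that selects the one closer to $G$ in symmetric difference. Whenever it errs, $\operatorname{Leb}(G\triangle\Gamma^*)\ge2u$. Therefore

$$\mathbb P\{\operatorname{Leb}(G\triangle\Gamma^*)\ge2u\}\ge2^{-d}/4.$$

Since $u^2\asymp a_n$, this proves the first assertion. Equation (19) proves the second. ∎
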